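# THRESHOLDED SWM: WHICH SOURCES ADMIT ONE THRESHOLD FOR ALL DIMENSIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For unbounded sources, the support width measure (SWM) of an output is replaced by the distance between the outermost points where its density equals a threshold $\epsilon$. We ask whether $\epsilon$ can be chosen independently of the number $n$ of sources, and we give an exact answer for symmetric, Gaussian-smoothed sources with regular tails. Suppose that every cumulant generating function satisfies $u\Lambda''(u)<\Lambda'(u)$ for $u>0$. Then, below a fixed threshold and for all $n$, the contrast is strictly convex in the squared weights and has no mixing maximum. If the inequality fails at even one point, every small threshold produces mixing maxima with $O(\log(1/\epsilon))$ sources. We also give a finite-sample guarantee for the Parzen estimate of the contrast.

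## 1. INTRODUCTION

In blind source separation (BSS), independent sources $s_1,\dots,s_n$ are extracted from whitened linear mixtures by maximizing a contrast of the output

$$y=\sum_{j=1}^n w_js_j,\qquad \sum_{j=1}^n w_j^2=1 .$$

A weight vector $\mathbf w$ is *mixing* if at least two of its entries are non-zero. Mixing local maxima trap ascent methods, and they do occur for the entropy contrast [1].

For bounded sources, Pham [2] built a contrast from support widths. Vrins, Verleysen and Jutten [3] showed that the negated width of a single output has no mixing maximum; see also [4, 5]. For unbounded ("finite") sources, they proposed to cut the output density at a height $\epsilon$. They reported from simulations that the resulting contrast $\hat{\mathcal C}^n$ remains convex, and left the role of the threshold open.

Letting $\epsilon\to0$ for fixed $n$ says little about this method, because a density can only be estimated where samples fall. We therefore ask: *for which sources does one threshold work for every $n$?* The answer is the condition

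$$u\Lambda''(u)<\Lambda'(u)\quad\text{for all }u>0 \tag{C}$$

on the cumulant generating function of each source. Negative kurtosis does not imply (C).

Convexity in the squared weights is an old idea, used by Eaton [6] for sums of random signs. It underlies the kurtosis contrast [7] and the theory of Belkin, Rademacher and Voss [8]. That theory covers additive contrasts $\sum_j g_j(w_j)$, and the proofs in [3, 4] also rest on additivity. The thresholded width is not additive. The closest work on pointwise values of the density concerns sections of the cube, that is, uniform sources: Pournin [9] studies when equal weights are locally extremal. Our tool is the saddle-point method of Daniels [10]. We apply it to second derivatives in the weights, with errors uniform in $n$ and $\mathbf w$.

Section 2 computes these derivatives. Section 3 shows that (C) is sufficient, and Section 4 that it is necessary. Section 5 treats finite samples.

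## 2. PSEUDO-SUPPORT WIDTH OF MIXTURE DENSITIES

### 2.1. Regular sources

**Definition 1 (Regular source)** *A source is regular if $s=x+\sigma g$, where $\sigma>0$, $g$ is standard Normal and independent of $x$, and $x$ is symmetric and not identically zero. We require that $M(u)\doteq Ee^{ux}$ be finite for all real $u$ and that $\Lambda\doteq\log M$ satisfy*

$$\limsup_{u\to\infty}\ u\Lambda''(u)/\Lambda'(u)<1 . \tag{1}$$

The limit in (1) is $0$ for finite alphabets and for compactly supported densities with power-law edges, since then $\Lambda''=O(u^{-2})$. For densities proportional to $e^{-|x|^\alpha}$ with $\alpha>2$, Laplace's method gives the limit $1/(\alpha-1)$.

The Gaussian term may belong to the source or come from the Parzen kernel used in [3]. Indeed, as $\|\mathbf w\|=1$, smoothing $y$ by a Gaussian kernel amounts to smoothing every source by it. This term cancels in (C), so (C) is the same condition for $x$ and for $s$.

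Throughout, the laws of the sources belong to a fixed finite set $\mathcal F$ of regular laws, with repetitions allowed. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\mathcal F$, unless stated otherwise.

By symmetry, the density of $y$ depends only on $\mathbf b\doteq(w_1^2,\dots,w_n^2)$, a point of the simplex. We denote it by $p(\mathbf b,t)$.

**Definition 2 (Thresholded SWM [3])** *Let $T(\mathbf b)$ be the largest root of $p(\mathbf b,t)=\epsilon$. The contrast is $\hat{\mathcal C}^n\doteq-2T$.*

Put $\sigma_{\mathbf b}^2\doteq\sum_j b_j\sigma_j^2$. For any real $\lambda$, Fourier inversion along $z=\lambda+i\xi$ gives

$$p(\mathbf b,t)=\frac1{2\pi}\int_{\mathbb R} e^{-zt+\sigma_{\mathbf b}^2z^2/2}\prod_jM_j\big(\sqrt{b_j}\,z\big)\,d\xi\ \le\ \frac{e^{-\lambda t}Ee^{\lambda y}}{\sigma_{\mathbf b}\sqrt{2\pi}} . \tag{2}$$

Each $M_j$ and each of its derivatives is bounded on vertical strips. Hence we may differentiate under the integral in $t$ and in the positive $b_j$.

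### 2.2. Estimates for one source

Define the even, real-analytic functions

$$k(u)\doteq\frac{\Lambda'(u)}u,\qquad v(u)\doteq\Lambda''(u),\qquad \gamma(u)\doteq\frac{k(u)-v(u)}{u^2}=-\frac{k'(u)}u .$$

Condition (C) says that $\gamma>0$ on $(0,\infty)$. Also $\gamma(0)=-\kappa_4/3$, where $\kappa_4$ is the fourth cumulant. By (1), $\gamma(u)>0$ for large $u$, so $\gamma$ vanishes at $0$ to some finite order $\nu\ge0$.

Let $E_u$ denote expectation under the tilted law $e^{ux}dP/M(u)$. Under this law, $X\doteq x-\Lambda'(u)$ has mean zero and variance $v(u)$.

**Lemma 1** *There are $U\ge1$ and $c_0\in(0,1)$ such that $v\le(1-c_0)k$ on $[U,\infty)$. For all $u>0$,*

$$v\le Ck,\qquad k\le C\min(1,u^{-c_0}),\qquad E_u|X|^3\le Ck^{3/2}.$$

*Proof:* The first statement is (1). On $[0,2U]$ the three bounds follow from continuity and positivity of $k$. For $u\ge U$ we have $(\log k)'=(v/k-1)/u\le-c_0/u$, which gives the bound on $k$.

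Let $u\ge2U$ and $\theta\doteq\frac12\sqrt{k(1)/k(u)}$. Since $uk(u)=\Lambda'(u)$ increases, $\theta\le u/2$. For the same reason, $v\le k(u/2)\le2k(u)$ on $[u-\theta,u+\theta]$. Taylor's formula gives $\log E_ue^{\pm\theta X}\le\theta^2k(u)=k(1)/4$. Hence $E_u|X|^3\le C\theta^{-3}$. ∎

Now let $0<a\le1\le\lambda$, $u=a\lambda$ and $z=\lambda+i\xi$. With $k$ and $v$ evaluated at $u$, set

$$q\doteq\frac{k-v}{a^2}=\lambda^2\gamma(u),\qquad \bar q\doteq\frac k{a^2}\min(1,u)^{\nu+2},\qquad \eta\doteq\lambda^{-c_0/2}.$$

Lemma 1 and the definition of $\nu$ give

$$|q|\le C\bar q\le C\lambda^2,\qquad a\sqrt k\le C\eta,\qquad 1/\lambda\le\eta . \tag{3}$$

The following three functions arise when one factor of (2) is differentiated:

$$\begin{aligned}
f(\xi)&\doteq E_u\big[e^{i\xi aX}\big],\\
d(\xi)&\doteq E_u\big[(X/a-i\xi v)\,e^{i\xi aX}\big],\\
r(\xi)&\doteq E_u\big[\big((X/a-i\xi v)^2-x/(a^3z)\big)e^{i\xi aX}\big].
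\end{aligned}$$

Note that $|f|\le1$ and $|f-1|\le|\xi|a\sqrt v\le C\eta|\xi|$. We write $\Pi$ for any bound of the form $C(1+|\xi|)^C$.

**Lemma 2** *For all real $\xi$, we have $|d|\le\eta\Pi a\sqrt{\bar q}$ and $|r+q|\le\eta\Pi\bar q$.*

*Proof:* We first prove both bounds with $k/a^2$ in place of $\bar q$. Expanding the exponential and using Lemma 1 gives

$$|d|\le Ca\xi^2k^{3/2}\le\eta\Pi\sqrt k .$$

Next,

$$a^2r=E_u\big[(X-i\xi av)^2e^{i\xi aX}\big]-\frac\lambda z\Big(kf+\frac1uE_u\big[Xe^{i\xi aX}\big]\Big).$$

The first expectation is $v+O(\eta\Pi k)$, by Lemma 1 and (3). Moreover $\lambda/z=1+O(|\xi|/\lambda)$ and $u^{-1}|E_uXe^{i\xi aX}|\le|\xi|v/\lambda$. Thus $|r+q|\le\eta\Pi k/a^2$.

Choose $u_0\in(0,1]$ such that $M$ has no zero in the closed disc of radius $u_0$. Put $\zeta\doteq az$, so that $u\le|\zeta|\le u(1+|\xi|)$. If $|\zeta|>u_0$, then $1/u\le\Pi$. Hence $k/a^2\le\Pi\bar q$, and the lemma follows.

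Suppose now that $|\zeta|\le u_0$, so that $\bar q\ge c\lambda^2u^\nu$. Put

$$G(\zeta)\doteq\zeta^2\gamma(\zeta),\qquad D\doteq\frac{\Lambda'(\zeta)-\Lambda'(u)-(\zeta-u)\Lambda''(u)}a .$$

Expressing the expectations through $M$, $M'$ and $M''$ at $\zeta$ gives the identities

$$d=fD,\qquad r+q=fD^2-f\,\frac{G(\zeta)-G(u)}{a^2}+(1-f)q .$$

On the disc, both $G'$ and $\Lambda'''=-\zeta\gamma-G'$ are $O(|\zeta|^{\nu+1})$. Since $|\zeta-u|=a|\xi|$, we obtain

$$|D|\le\Pi au^{\nu+1}\le\frac{\Pi a\sqrt{\bar q}}{\lambda},\qquad \frac{|G(\zeta)-G(u)|}{a^2}\le\Pi\lambda u^\nu\le\frac{\Pi\bar q}\lambda .$$

Together with (3), this proves both bounds. ∎

### 2.3. Derivatives of the width

Fix $\mathbf b$, discard the sources with $b_j=0$, and put $a_j\doteq\sqrt{b_j}$. For $t>0$, the *saddle point* $\lambda$ is the unique solution of

$$t=\frac{d}{d\lambda}\log Ee^{\lambda y}=\lambda\sum_jb_j\big(k_j(a_j\lambda)+\sigma_j^2\big). \tag{4}$$

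It satisfies $ct\le\lambda\le Ct$. The quantities of Section 2.2 for source $j$ are taken at $a_j$ and $u_j\doteq a_j\lambda$. Let $S^2\doteq\sum_j b_j(v_j+\sigma_j^2)$, which lies in $[c,C]$.

A vector $\mathbf h$ is *admissible* if $\sum_j h_j=0$ and $h_j=0$ whenever $b_j=0$. For such a vector, set

$$\beta\doteq\sum_jh_j(v_j+\sigma_j^2),\qquad Q\doteq\sum_jh_j^2q_j,\qquad\bar Q\doteq\sum_jh_j^2\bar q_j .$$

**Theorem 1** *There is $\epsilon_1>0$ such that the following holds for all $\epsilon\le\epsilon_1$ and all $n$. The function $T$ is continuous on the simplex and smooth in the relative interior of each face. At $t=T(\mathbf b)$ we have $\lambda^2\ge c\log(1/\epsilon)$. For admissible $\mathbf h$, the derivatives of $\theta\mapsto T(\mathbf b+2\theta\mathbf h)$ at $0$ are*

$$T'=\lambda\sum_jh_j(k_j+\sigma_j^2)+O(\eta)\sqrt{\beta^2+\bar Q}, \tag{5}$$

$$T''=-\lambda\Big[\beta^2/S^2+Q+O(\eta)(\beta^2+\bar Q)\Big]. \tag{6}$$

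*Proof:* Consider first any $t$ with $\lambda\ge1$, and any real $\tau$. Put

$$P(\theta)\doteq p(\mathbf b+2\theta\mathbf h,\,t+\theta\tau),\qquad \alpha\doteq\lambda\sum_jh_j(k_j+\sigma_j^2)-\tau,\qquad Z\doteq\frac{e^{-\lambda t}Ee^{\lambda y}}{S\sqrt{2\pi}} .$$

Keep $\lambda$ fixed in (2). By (4) the linear phases cancel, and

$$P(\theta)=\frac{ZS}{\sqrt{2\pi}}\int e^{\theta z(\alpha+i\beta\xi)}\,e^{-\sigma_{\mathbf b}^2\xi^2/2}F(\theta)\,d\xi, \tag{7}$$

where $F=\prod_jF_j$ and

$$F_j(\theta)\doteq E_{u_j}\exp\Big\{i\xi a_jX_j+z\big(\sqrt{b_j+2\theta h_j}-a_j\big)x_j-\theta zh_j(\lambda k_j+i\xi v_j)\Big\}.$$

Direct differentiation gives $F_j(0)=f_j$, $F_j'(0)=zh_jd_j$ and $F_j''(0)=z^2h_j^2r_j$.

By Lemma 1 and (3),

$$\sum_j\big|f_j-e^{-b_jv_j\xi^2/2}\big|\le C|\xi|^3\sum_j(b_jk_j)^{3/2}\le\eta\Pi .$$

Put $\psi\doteq e^{-(S^2-\sigma_{\mathbf b}^2)\xi^2/2}$. Then the product of the $f_j$ is $\psi+O(\eta\Pi)$. The same holds when one factor is omitted, since $|f_j-1|\le\eta\Pi$.

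Lemma 2 and the Cauchy–Schwarz inequality, with $\sum_j a_j^2=1$, give a bound free of $n$:

$$\sum_j|h_jd_j|\le\eta\Pi\sqrt{\bar Q}.$$

The product rule and Lemma 2 now yield

$$F(0)=\psi+O(\eta\Pi),\qquad \frac{F'(0)}z=O\big(\eta\Pi\sqrt{\bar Q}\big),\qquad\frac{F''(0)}{z^2}=-Q\psi+O(\eta\Pi\bar Q).$$

Insert these estimates into (7) and its derivatives, and use $z/\lambda=1+O(\eta|\xi|)$. The polynomial factors $\Pi$ have bounded integrals against $e^{-\sigma_{\mathbf b}^2\xi^2/2}$. With $R^2\doteq\alpha^2+\beta^2+\bar Q$, we obtain

$$\begin{aligned}
P(0)&=Z\,[1+O(\eta)],\\
P'(0)&=\lambda Z\,[\alpha+O(\eta R)],\\
P''(0)&=\lambda^2Z\,[\alpha^2-\beta^2/S^2-Q+O(\eta R^2)].
\end{aligned} \tag{8}$$

Take $\mathbf h=0$ and $\tau=1$, and recall that $Ee^{\lambda y}\ge1$. There is then $t_0$, depending only on $\mathcal F$, such that for $t\ge t_0$,

$$p(\mathbf b,t)\ge ce^{-Ct^2},\qquad\partial_tp=-\lambda p\,[1+O(\eta)]\le-\lambda p/2 . \tag{9}$$

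Choose $\epsilon_1$ so that $p(\mathbf b,t_0)\ge2\epsilon_1$ for all $n$ and $\mathbf b$. Then $T(\mathbf b)$ is the only root in $(t_0,\infty)$. It is continuous because $p$ is, and smooth inside each face by the implicit function theorem. After decreasing $\epsilon_1$, (9) gives $\lambda^2\ge c\log(1/\epsilon)$, and $\eta$ is as small as we wish.

Finally take $t=T(\mathbf b)$ and $\tau=T'$. Differentiating the identity $p=\epsilon$ gives $P'(0)=0$ and $T''=-P''(0)/\partial_tp$. By (8), the first equation forces $|\alpha|\le C\eta\sqrt{\beta^2+\bar Q}$, which is (5). The second then gives (6). ∎

When $\sum_j|h_j|=2$, (3) simplifies (5) to

$$T'/\lambda=\sum_jh_j(k_j+\sigma_j^2)+O(\eta). \tag{10}$$

## 3. CONVEX CONTRAST AT A FIXED THRESHOLD

### 3.1. Sufficiency of the condition

**Theorem 2 (Convexity of $\hat{\mathcal C}^n$)** *Suppose that every law in $\mathcal F$ satisfies (C). There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $n$, the contrast $\hat{\mathcal C}^n$ is a strictly convex function of $(w_1^2,\dots,w_n^2)$. In particular, it has no mixing local maximum. If the sources have equal variances, its local maxima are exactly the vectors $\pm\mathbf e_j$.*

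*Proof:* By (C) and the definition of $\nu$, we have $\gamma(u)\ge cu^\nu$ on $(0,1]$. By (C) and Lemma 1, $k-v\ge ck$ on $[1,\infty)$. Thus $q_j\ge c\bar q_j$ for every $j$. For small $\epsilon_0$, the error in (6) is absorbed, and

$$T''\le-c\lambda Q<0\qquad\text{for every admissible }\mathbf h\ne0. \tag{11}$$

Any open segment in the simplex lies in the relative interior of one face. Since $T$ is continuous, it is strictly concave on the whole simplex. At a mixing vector there is an admissible $\mathbf h\neq0$, so $T$ has no local minimum there.

Now suppose that the variances $k_j(0)+\sigma_j^2$ are equal. A ray leaving the vertex $\mathbf e_1$ has a direction $\mathbf h$ with $h_1=-1$ and non-negative other entries summing to one. Along it, (10) reads

$$T'/\lambda=\sum_jh_j\big(k_j(u_j)-k_j(0)\big)+O(\eta).$$

As $\mathbf b\to\mathbf e_1$, the terms with $j\ne1$ tend to zero, uniformly over the rays. Since $k_1$ decreases, the first term is eventually at least $k_1(0)-k_1(1)>0$. For small $\epsilon_0$, $T$ therefore increases along all rays in a neighbourhood of $\mathbf e_1$. The same holds at each vertex. ∎

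### 3.2. Examples

Condition (C) holds whenever $M(\zeta)=\prod_l(1+\zeta^2/z_l^2)$ with real $z_l$, because then $\gamma(u)=\sum_l4(z_l^2+u^2)^{-2}$. Such laws belong to Newman's Lee–Yang class [11]. They include random signs, uniform variables, equiprobable PAM symbols and sinusoids with uniform phase. In particular, Theorem 2 covers every bimodal source $\frac12\mathcal N(-\mu,\sigma^2)+\frac12\mathcal N(\mu,\sigma^2)$.

For a density $e^{-V}$ with $V$ even and $C^1$, and $V'$ convex on $[0,\infty)$, it is proved in [12] that $\Lambda'''\le0$ on $[0,\infty)$. Since $(\Lambda'-u\Lambda'')'=-u\Lambda'''$ and $\Lambda$ is analytic, (C) follows for densities proportional to $e^{-|x|^\alpha}$ with $\alpha>2$.

In contrast, let $|x|=1$ with probability $0.99$ and $|x|=3$ otherwise. Then $\kappa_4\approx-1.70$, but $2\Lambda''(2)\approx1.98>1.68\approx\Lambda'(2)$. So (C) fails.

The squared weights cannot be replaced by the angle used in [3] for $n=2$. By (9), $T$ is smooth on the circle, and by symmetry it is stationary at both ends of a quadrant. Convexity of $\hat{\mathcal C}^2$ in the angle would make it constant, contradicting Theorem 2.

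The Gaussian term cannot be dropped either. Take three unsmoothed sources, uniform on $[-1,1]$, and $\mathbf b=(\frac{1-\rho}2,\frac{1-\rho}2,\rho)$. The first two produce a triangular density. For small $\rho$, the third leaves its linear flank unchanged near the root, so $T=\sqrt{2(1-\rho)}-2\epsilon(1-\rho)$. Thus for every small $\epsilon$, $T$ initially decreases from a value below $\sqrt2$, yet is close to $\sqrt3$ at $\rho=1/3$. It is not concave.

## 4. MIXING MAXIMA

### 4.1. Necessity of the condition

Take $n\ge2$ sources with the same law, and let $\mathbf b^\star\doteq(1/n,\dots,1/n)$. We call the $2^n$ corresponding weight vectors *balanced*. The function

$$J\doteq M^2\gamma=\zeta^{-2}\big(MM'/\zeta-MM''+M'^2\big)$$

is entire and bounded on vertical strips. Let $H(t)$ be the second derivative of $\theta\mapsto p(\mathbf b^\star+2\theta(\mathbf e_1-\mathbf e_2),t)$ at $0$. From (2),

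$$H(t)=-\frac1\pi\int z^4J(z/\sqrt n)\,M(z/\sqrt n)^{n-2}e^{\sigma^2z^2/2-zt}\,d\xi . \tag{12}$$

**Lemma 3** *If $H(T(\mathbf b^\star))>0$, then all balanced vectors are strict local maxima of $\hat{\mathcal C}^n$.*

*Proof:* Put $t=T(\mathbf b^\star)$. By permutation symmetry, the restriction of $p(\cdot,t)$ to the simplex is stationary at $\mathbf b^\star$, and its Hessian there is a multiple of the identity. This multiple is positive. So $p(\mathbf b,t)>\epsilon$, and hence $T(\mathbf b)>t$, for all nearby $\mathbf b\ne\mathbf b^\star$. ∎

**Theorem 3** *Suppose that the common law of the sources violates (C). Then there are $I_1>0$ and $I_2\in\mathbb R$ such that all balanced vectors are strict local maxima of $\hat{\mathcal C}^n$ whenever $n$ is large and*

$$\big|\log(1/\epsilon)-I_1n-I_2\sqrt n\big|\le c\sqrt n . \tag{13}$$

*Every sufficiently small $\epsilon$ satisfies (13) for some $n\sim\log(1/\epsilon)/I_1$.*

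*Proof:* Since $\gamma$ is eventually positive and (C) fails, $\gamma$ has a zero $u_\star>0$. By analyticity, $\gamma(u)\sim A(u-u_\star)^m$ near it, with $A\ne0$ and $m\ge1$. Define

$$I(u)\doteq u\Lambda'(u)-\Lambda(u)+\sigma^2u^2/2,\qquad S^2\doteq v(u_\star)+\sigma^2 .$$

We have $I(0)=0$ and $I'(u)=u(v(u)+\sigma^2)>0$ for $u>0$. For $\omega$ in a bounded interval, put

$$u=u_\star+\omega/\sqrt n,\qquad\lambda=u\sqrt n,\qquad t=t_n(\omega)\doteq\sqrt n\,\big(\Lambda'(u)+\sigma^2u\big).$$

Then $e^{-\lambda t}Ee^{\lambda y}=e^{-nI(u)}$, and $\zeta\doteq z/\sqrt n=u_\star+(\omega+i\xi)/\sqrt n$. For fixed $\xi$, Taylor expansion gives, uniformly in $\omega$,

$$n^{m/2}J(\zeta)\to AM(u_\star)^2(\omega+i\xi)^m,$$

$$e^{nI(u)}M(\zeta)^{n-2}e^{\sigma^2z^2/2-zt}\to M(u_\star)^{-2}e^{-S^2\xi^2/2}.$$

The left sides are dominated by $C(1+|\xi|)^m$ and $Ce^{-\sigma^2\xi^2/2}$, respectively. Dominated convergence in (2) and (12) yields

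$$p(\mathbf b^\star,t)=\frac{e^{-nI(u)}}{S\sqrt{2\pi}}\,(1+o(1)),\qquad \frac{H(t)}{p(\mathbf b^\star,t)}=-\frac{2\lambda^4}{(S\sqrt n)^m}\big[A\,\mathrm{He}_m(S\omega)+o(1)\big],$$

where $\mathrm{He}_m(t)=E(t+ig)^m$ is the Hermite polynomial.

This polynomial has $m$ simple real roots. It therefore takes both signs, even if $\gamma$ does not. Choose an interval $[\omega_-,\omega_+]$, with midpoint $\omega_0$, on which $A\,\mathrm{He}_m(S\omega)<0$. For large $n$, we then have $H>0$ on $[t_n(\omega_-),t_n(\omega_+)]$.

Set $I_1\doteq I(u_\star)$ and $I_2\doteq I'(u_\star)\omega_0$, so that

$$nI(u)=I_1n+I_2\sqrt n+I'(u_\star)(\omega-\omega_0)\sqrt n+O(1).$$

If (13) holds with $c$ small, then $p(\mathbf b^\star,t_n(\omega_-))>\epsilon$. The bound in (2), with the $\lambda$ belonging to $\omega_+$, gives $p(\mathbf b^\star,t)<\epsilon$ for all $t\ge t_n(\omega_+)$. So $T(\mathbf b^\star)$ lies between these two points, and Lemma 3 applies.

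The last statement holds because $I_1n+I_2\sqrt n$ tends to infinity with bounded increments. ∎

### 4.2. Size of the threshold

The exponential scale in Theorem 3 is the correct one.

**Proposition 1** *Suppose that all laws in $\mathcal F$ have the same $\sigma$. Whether or not (C) holds, $\hat{\mathcal C}^n$ has no mixing local maximum when $\epsilon\le e^{-Cn}$.*

*Proof:* By Theorem 1, we may choose $C$ so that $\lambda$ is large and $\lambda^2\ge2nU^2$. Consider a mixing vector, ordered so that $b_1\ge b_2\ge\cdots$, with $b_2>0$. Let $\mathbf h=\mathbf e_2-\mathbf e_1$.

If $u_2\ge U$, Lemma 1 gives $Q\ge c_0\bar Q$, and (6) gives $T''<0$.

If $u_2<U$, then $b_1\ge1-nU^2/\lambda^2\ge1/2$. Hence $k_1(u_1)\le C\lambda^{-c_0}$, whereas $k_2(u_2)\ge c$. By (10), $T'>0$.

In neither case does $T$ have a local minimum. ∎

Let $\epsilon^\star(n)$ be the supremum of the levels below which no choice of $n$ sources from $\mathcal F$ gives a mixing maximum. Theorems 2 and 3 and Proposition 1 answer our question.

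**Corollary 1 (Dichotomy)** *We have $\inf_n\epsilon^\star(n)>0$ if and only if every law in $\mathcal F$ satisfies (C). If (C) fails and the laws have the same $\sigma$, then $e^{-Cn}\le\epsilon^\star(n)\le e^{-cn}$ for all large $n$.*

Even under (C), the threshold cannot be large. The next statement extends to all regular sources of negative kurtosis a phenomenon found for the cube in [9].

**Proposition 2** *Let the sources have a common regular law with unit variance and $\kappa_4<0$. Let $\varphi$ be the standard Normal density. If*

$$0.0262\approx\varphi\Big(\sqrt{3+\sqrt6}\Big)<\epsilon<\varphi\Big(\sqrt{3-\sqrt6}\Big)\approx0.303,$$

*then all balanced vectors are strict local maxima for large $n$.*

*Proof:* Take $\lambda=0$ in (2) and (12). By dominated convergence, $p(\mathbf b^\star,\cdot)\to\varphi$ and $H\to-2\gamma(0)\,\mathrm{He}_4\,\varphi$, uniformly on $\mathbb R$. So $T(\mathbf b^\star)$ tends to the positive root of $\varphi=\epsilon$. At that root, $\mathrm{He}_4(t)=t^4-6t^2+3<0$. Since $\gamma(0)>0$, Lemma 3 applies. ∎

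## 5. EXTENSION TO FINITE SAMPLES

A criterion without spurious optima may acquire them when it is estimated from data [13]. A threshold independent of $n$ lets us control this with polynomially many samples.

Let $\mathbf s^{(1)},\dots,\mathbf s^{(N)}$ be independent copies of the source vector, and let $K$ be the Gaussian kernel of fixed width $\sigma_0$. As in [3], whitening is taken to be exact. The Parzen estimate is

$$p_N(\mathbf w,t)\doteq\frac1N\sum_{l=1}^NK\big(t-\mathbf w\cdot\mathbf s^{(l)}\big).$$

The empirical contrast is $-(T_+-T_-)$, where $T_\pm$ are the outermost roots of $p_N=\epsilon$. In this section, constants may also depend on $\sigma_0$ and $\epsilon$.

**Theorem 4** *Suppose that every law in $\mathcal F$ satisfies (C) and has $\kappa_4<0$, and that the smoothed sources $s_j+\sigma_0g_j$ have laws in $\mathcal F$. Fix $\epsilon\le\epsilon_0$. For all $n$ and $N\ge2$, with probability at least $1-C/N$, every local maximum $\mathbf w$ of the empirical contrast satisfies*

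$$1-\max_jw_j^2\le Cn\,(\log N/N)^{1/3}.$$

*Proof:* Put $\Delta\doteq\sqrt{n\log N/N}$ and $\rho\doteq C_1(n\Delta)^{2/3}$, with $C_1$ large. We must show that $\max_jb_j\ge1-\rho$. We may assume $\rho<1$. Then $\Delta$ is small, $N$ is large and $n\le N$.

*Uniform approximation.* On the sphere, $Ep_N=p$. The $m$-th derivative of $p_N$ along a unit vector $(\boldsymbol\delta,\tau)\in\mathbb R^{n+1}$ is the sample mean of

$$K^{(m)}(t-\mathbf w\cdot\mathbf s)\,(\tau-\boldsymbol\delta\cdot\mathbf s)^m .$$

Since $k\le C$, the variables $\boldsymbol\delta\cdot\mathbf s$ are uniformly sub-Gaussian. So the derivatives of $Ep_N$ up to order three are bounded by $C$. For $m\le2$ the summands are uniformly sub-exponential. By Bernstein's inequality, a deviation of size $\varepsilon\le1$ then has probability at most $2e^{-cN\varepsilon^2}$.

Apply this on an $N^{-4}$-net of the parameters $(\mathbf w,t,\boldsymbol\delta,\tau)$ with $|t|\le N^3$. The net has at most $N^{Cn}$ points. By Markov's inequality, the sample mean of $(1+\|\mathbf s\|)^3$ is at most $N^3$ with probability at least $1-C/N$. On that event, the functions considered are $CN^3$-Lipschitz, and $p_N<\epsilon$ for $|t|>N^3$. Consequently, with probability at least $1-C/N$, the difference $p_N-Ep_N$ and its first two derivatives are $O(\Delta)$ for all $\|\mathbf w\|=1$ and $|t|\le N^3$.

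Recall that $p(\mathbf b,t_0)\ge2\epsilon$. By (2) with $\lambda=1$, there is a constant $t_1$ beyond which $p\le\epsilon/2$. By (9), $\partial_tp\le-c$ on $[t_0,t_1]$. Implicit differentiation shows that $T_+$ and $-T_-$ are within $C\Delta$ of $T$, together with their first two derivatives along unit-speed great circles. Thus, at an empirical local maximum, the spherical gradient and Hessian of $T$ satisfy

$$\|\nabla T\|\le C\Delta,\qquad\nabla^2T\succeq-C\Delta\,\mathbf I . \tag{14}$$

*Localization.* Discard the zero weights. Let $\mu_j$ be the derivative of $T$ at $\mathbf b$ in the direction $\mathbf e_j-\mathbf b$. The spherical gradient has entries $2\mu_jw_j$, so $\sum_j b_j\mu_j^2\le C_2\Delta^2$.

Call $j$ *good* if $b_j\ge\rho/(2n)$ and $\mu_j^2\le2C_2\Delta^2/\rho$. The $b_j$ of the other indices sum to at most $\rho$. It remains to show that at most one index is good.

Suppose that $1$ and $2$ are both good. Follow the great circle through $\mathbf w$ with tangent

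$$\boldsymbol\delta=(w_2\mathbf e_1-w_1\mathbf e_2)/\sqrt{b_1+b_2}.$$

At $\mathbf w$ we have $\mathbf b''=2\sum_j\delta_j^2(\mathbf e_j-\mathbf b)$ and $\mathbf b'=2\mathbf h$, where $h_1^2=b_1b_2/(b_1+b_2)\ge\rho/(4n)$. Since $1\le\lambda\le C$ and $\gamma_j>0$ on $[0,\infty)$, every $q_j$ is at least $c$. By (11), the second derivative of $T$ along the circle is at most

$$-c\lambda Q+2\sum_j\delta_j^2\mu_j\le-c\rho/n+C\Delta/\sqrt\rho .$$

For large $C_1$, this contradicts (14). ∎

## 6. DISCUSSION AND CONCLUSION

For regular sources, the thresholded SWM has two regimes. Under (C), one threshold makes the contrast strictly convex in the squared weights, whatever the number of sources. With negative kurtosis, the local maxima of its Parzen estimate then all approach source directions once $N/\log N\gg n^3$. Without (C), the level below which all thresholds are safe is exponentially small in $n$.

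The boundary between the regimes is finer than a large-deviation approximation would suggest. If $\gamma$ touches zero at some $u>0$ without changing sign, then $b\mapsto\Lambda(\sqrt b)$ is still strictly concave. The additive contrast $-\sum_j\Lambda(\lambda w_j)$ therefore has no mixing maximum. The thresholded width does have mixing maxima, because of the Hermite oscillation in Theorem 3.

Our constant $\epsilon_0$ is not explicit. Proposition 2 bounds it by about $0.026$ for unit-variance sources of negative kurtosis. Its optimal value remains open, as does the case of asymmetric sources, whose two pseudo-bounds have different saddle points.
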